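\documentclass[a4paper]{article}
\usepackage[left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rot}{rot}
\newcommand{\cfix}{c_{\text{fix}}}
\newcommand{\dfix}{d_{\text{fix}}}
\newcommand{\fmin}{f^{\min}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\LPAL}{\textup{(LPAL)}}
\newcommand{\CSS}{\textup{(CSS)}}

\title{Exact Line Planning on All Lines:\\ Brute Force Is Nearly Optimal under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In line planning on all lines, every simple path of a network may be operated, so the input contains no line pool. We ask whether an exact algorithm can avoid searching through the possible pools, and we answer this under the Exponential Time Hypothesis (ETH). Consider networks with $n$ vertices, $m\geq n$ edges, frequency bounds of $\cO(\beta)$ bits where $\beta\geq\log n$, and a positive fixed cost per unit of frequency. Up to polylogarithmic factors in the exponent, the optimal running time is $2^{m}$ without frequency-independent line costs and $2^{m\cdot\min\{\beta,n\}}$ with them. In particular, with such costs and unrestricted frequencies, ETH excludes time $2^{o(n^3/\log n)}$, while trying all small pools takes time $2^{\cO(n^3\log^2 n)}$. This lower bound also holds if the edge frequencies are prescribed exactly and only the number of lines is minimized. For that case on cacti, ETH excludes time $2^{o(n^2/\log n)}$, and time $2^{\cO(n^2)}$ suffices.
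\end{abstract}

\section{Introduction}\label{sec:introduction}
A public transport supply consists of \emph{lines}, i.e.\ simple paths in a network, together with their frequencies. Traditionally, one first generates a \emph{line pool} of candidates and then selects from it. Heinrich, Schiewe and Seebach \cite{HSS22} drop the first step and study the \emph{line planning on all lines problem} \LPAL{}. Their model has two kinds of fixed costs: $\cfix$ is paid per unit of frequency, and $\dfix$ is paid once per line.

This removes the pool from the model, but not necessarily from the computation. The obvious exact algorithm for \LPAL{} generates every pool of a suitable size and optimizes over each of them. On a dense network it has to guess about $n^2$ lines with up to $n$ stations each. Its running time is therefore exponential in $n^3$, whereas Hamiltonian paths can be found in time exponential in $n$. We ask: \emph{how much of this enumeration can an exact algorithm bypass?}

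The answer depends on the cost structure. For $\dfix=0$, the exponent drops to roughly the number of edges, however large the frequencies are. For $\dfix>0$ and large frequencies, only polylogarithmic factors in the exponent can be saved, unless ETH fails.

\medskip
\noindent
\textbf{Literature review.}
Line planning models are surveyed in \cite{Sch12,SS24}. Pools are constructed in \cite{GHS17}, and lines are obtained by column generation in \cite{BGP07}. It is shown in \cite{HSS22} that \LPAL{} is NP-hard on planar graphs for both cost structures, and on paths and stars if $\dfix>0$. These reductions pass through Hamiltonian paths or through partition problems on $\cO(n)$ numbers, so they cannot exclude time $2^{\cO(n)}$. The problem is fixed-parameter tractable in treewidth, maximum degree and maximum frequency combined \cite{HSS23}. We are not aware of earlier work on its optimal exponential running time.

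The closest relative of \LPAL{} with $\dfix>0$ is the decomposition of a flow in an acyclic digraph into few weighted paths. Kloster et al.\ \cite{KKO18} give a fixed-parameter algorithm in the number of paths. Grigorjew et al.\ \cite{GJMT24} prove NP-hardness for width two by a reduction from the generating set problem \cite{CKSY07}. In Section~\ref{sec:fixed} we borrow their idea of a chain of cycles in which each cycle asks for one subset sum of the path weights.

Integer programs with $r$ equations, nonnegative variables and bounded coefficients can be solved in time $2^{\cO(r\log r)}$ \cite{EW20,JR19}, which is optimal under ETH \cite{KPW20}. A lower bound exponential in $n^2$ is known for list edge coloring \cite{KS18}. Packing a formula into few variables with large domains, at a logarithmic loss, goes back to Marx \cite{Mar10}. Bene\v{s} networks are used for this purpose in \cite{CDNW25}, and routing along de Bruijn graphs is used in \cite{PS94}. Our Lemma~\ref{lem:css} adapts these ideas to subset sums.

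\medskip
\noindent
\textbf{Our contribution.}
Assuming ETH and $\cfix>0$, we determine the optimal exponent for \LPAL{} up to polylogarithmic factors, as a function of the number $n$ of vertices, the number $m\geq n$ of edges and the bit length $\beta\geq\log n$ of the frequency bounds. The exponent is $m$ for $\dfix=0$ and $m\cdot\min\{\beta,n\}$ for $\dfix>0$. In the latter case, the better of two brute-force methods is thus nearly optimal: enumerating all vectors of edge frequencies, or enumerating all small pools.

For unrestricted bit length, the lower bound for $\dfix>0$ persists if $\fmin=\fmax$ and $\cfix=0$, and a nearly quadratic exponent is already necessary on cacti. Under ETH, this separates the two cost structures on planar and on general graphs, where NP-hardness does not distinguish them. The lower bounds are our main results, while the algorithms combine known tools. Table~\ref{tab:overview} gives a summary.

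\medskip
\noindent
\textbf{Outline.}
Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:tradeoff} and~\ref{sec:fixed} contain the lower bounds for $\dfix>0$, and Section~\ref{sec:nodfix} treats $\dfix=0$. Section~\ref{sec:algorithms} provides the algorithms and draws consequences for pool generation and flow decomposition.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
 & \multicolumn{2}{l}{$\dfix=0$} & \multicolumn{2}{l}{$\dfix>0$}\\
instances & lower & upper & lower & upper\\
 & (Thm.~\ref{thm:nodfix}) & (Thm.~\ref{thm:upper}) & (Thms.~\ref{thm:tradeoff}, \ref{thm:fixed}) & (Thm.~\ref{thm:upper})\\
\midrule
$m$ edges, $\log n\leq\beta\leq n\log n$ & $m/\log^2 n$ & $m\log n$ & $m\beta/\log^2 n$ & $m\beta$\\
$m$ edges & $m/\log^2 n$ & $m\log n$ & $mn/\log n$ & $mn\log^2 n$\\
all graphs & $n^2/\log^2 n$ & $n^2\log n$ & $n^3/\log n$ & $n^3\log^2 n$\\
cacti, planar graphs & & $n\log n$ & $n^2/\log n$ & $n^2\log n$\\
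\bottomrule
\end{tabular}
\caption{Exponents for \LPAL{} with $\cfix>0$ and $n\leq m\leq n^2$. A lower bound $g$ excludes time $2^{o(g)}$ under ETH. An upper bound $g$ means that time $2^{\cO(g)}$ suffices.}\label{tab:overview}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\noindent
\textbf{Graph theory.}
Graphs are finite and simple, with $n$ vertices and $m\geq2$ edges. A \emph{cactus} is a connected graph in which every edge lies on at most one cycle. We write $[k]=\{1,\dots,k\}$ and take logarithms to base~$2$.

\medskip
\noindent
\textbf{Line planning.}
We use the model of \cite{HSS22}. An instance consists of a graph $G=(V,E)$, nonnegative rational costs $\dfix$, $\cfix$ and $(c_e)_{e\in E}$, and integer bounds $0\leq\fmin_e\leq\fmax_e$ for $e\in E$, where $\fmax_e=\infty$ is allowed. Numbers are encoded in binary. The \emph{bit length} $\beta$ is the largest number of bits of a finite frequency bound.

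A \emph{line} is a simple path with at least one edge, and a \emph{pool} is a set of lines. A \emph{line concept} $(\cL,f)$ assigns a positive integer frequency $f_\ell$ to each line of a set $\cL$. We put $f(S)=\sum_{\ell\in S}f_\ell$ for $S\subseteq\cL$, and $F_e$ denotes the total frequency of the lines through $e$. The concept is \emph{feasible} if $\fmin_e\leq F_e\leq\fmax_e$ for all $e\in E$, and its cost is
\begin{equation}\label{eq:cost}
\cost(\cL,f)=\dfix\cdot|\cL|+\cfix\cdot f(\cL)+\sum_{e\in E}c_eF_e .
\end{equation}
If a construction produces the same path twice, we add the two frequencies, which does not increase the cost.

\begin{definition}[\cite{HSS22}]
The problem \LPAL{} asks for a cheapest feasible line concept of a given instance.
\end{definition}

\noindent
\textbf{Running times.}
We omit factors that are polynomial in the input length. ETH implies that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ \cite{IPZ01}. From now on, \emph{formula} means 3-CNF formula.

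In the lower bounds, $m$ and $\beta$ are prescribed as functions of $n$. We call an integer-valued function $\varphi$ \emph{moderate} if it is nondecreasing, computable in time $n^{\cO(1)}$, and satisfies $\varphi(2n)=\cO(\varphi(n))$. Each lower bound excludes time $2^{o(g(n))}$ for some $g$ with $g(n)\geq n/\log^2n$ and $g(n+1)=\cO(g(n))$. To prove it, it suffices to translate every formula with at most $g(n)$ clauses, in time $n^{\cO(1)}$, into an equivalent decision instance of the stated size. Indeed, given a formula with $M$ clauses, take the least $n\geq2$ with $g(n)\geq M$. Then $g(n)=\cO(M)$ and $n=M^{\cO(1)}$.

\section{Hardness with frequency-independent costs}\label{sec:tradeoff}
We first show how the exponent grows with the bit length.

\begin{theorem}\label{thm:tradeoff}
Fix $\dfix>0$, $\cfix>0$ and $c\equiv0$. Let $m$ and $\beta$ be moderate functions with $n\leq m\leq n^2$ and $\log n\leq\beta\leq n\log n$. Assuming ETH, \LPAL{} with $\cO(n)$ vertices, $\cO(m)$ edges and bit length $\cO(\beta)$ cannot be solved in time $2^{o(m\beta/\log^2n)}$.
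\end{theorem}

The reduction passes through a problem on numbers.

\begin{definition}
The \emph{coupled subset sum problem} \CSS{} is defined as follows.

Input: Positive integers $v_1,\dots,v_\kappa$, called \emph{items}, a number $p$ of \emph{unknowns}, and \emph{constraints} $(J,I,t)$ with $J\subseteq[p]$, $1\leq|J|\leq3$, $I\subseteq[\kappa]$ and an integer \emph{target} $t\geq0$. Every unknown $j$ occurs in at most six constraints. One of them is a \emph{domain constraint}, i.e.\ it has the form $(\{j\},I,\sum_{i\in I}v_i)$.

Question: Are there integers $x_1,\dots,x_p$ such that every constraint $(J,I,t)$ has a \emph{witness} $I^*\subseteq I$ with $\sum_{j\in J}x_j+\sum_{i\in I^*}v_i=t$?
\end{definition}

Let $U$ denote the sum of all items plus the largest target. The domain constraint says that $x_j$ is a subset sum of its items. In particular, every solution satisfies $0\leq x_j\leq U$.

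\begin{lemma}\label{lem:css}
Given a formula with $M$ clauses and a number $q=2^b\geq2$, one can compute in time $(M+q)^{\cO(1)}$ an equivalent \CSS{} instance with
\[\kappa\leq6q,\qquad p=\cO\bigl((1+M/q)\log(M+q)\bigr),\qquad\log U=\cO(q).\]
\end{lemma}
\begin{proof}
Each unknown will store $q$ truth values as its digits, and each item will be able to compare two digits. We use a routing network to get by with $\cO(q)$ different comparisons.

\emph{Triples.} We apply the usual reduction to not-all-equal satisfiability. Introduce one global variable $z_0$. Replace every clause $\lambda_1\vee\lambda_2\vee\lambda_3$ by the triples $(\lambda_1,\lambda_2,w)$ and $(\bar w,\lambda_3,z_0)$, with a new variable $w$. Then treat every negated variable $\bar u$ as a variable of its own and add the triple $(u,u,\bar u)$. The formula is satisfiable if and only if some assignment makes none of these $\cO(M)$ triples constant.

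By repeating triples, we may assume that they are indexed by the strings $a\in\{0,1\}^{h-2}$, where $h\geq b+2$ and $2^h=\cO(M+q)$. Place the three variables of triple $a$ at the \emph{positions} $a01,a10,a11\in\{0,1\}^h$, and place an arbitrary variable at $a00$. Let $\pi$ be a permutation of $\{0,1\}^h$ whose cycles are the sets of positions holding the same variable. Assignments then correspond to the maps $\xi\colon\{0,1\}^h\to\{0,1\}$ with $\xi\circ\pi=\xi$.

\emph{Routing.} Every permutation of $\{0,1\}^h$ is a product of $2h-1$ permutations that change only the coordinates $1,2,\dots,h,\dots,2,1$, respectively, and the factors can be found in time polynomial in $2^h$ \cite{Ben64,Wak68}. Inserting an identity, we write $\pi=\pi_{2h}\circ\dots\circ\pi_1$, where $\pi_s$ changes only coordinate $d_s=\min\{s,2h+1-s\}$. Hence the formula is satisfiable if and only if there are maps $\xi_0,\dots,\xi_{2h}\colon\{0,1\}^h\to\{0,1\}$ such that $\xi_{2h}=\xi_0$, no triple is constant under $\xi_0$, and
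\begin{equation}\label{eq:transfer}
\xi_s(\pi_s(z))=\xi_{s-1}(z)\qquad\text{for all }s\in[2h],\ z\in\{0,1\}^h.
\end{equation}

\emph{Items.} We use numbers with $2q$ digits in base $8$. The digits are indexed by $D=\{0,1\}\times\{0,1\}^b$, and $e_\delta$ denotes the power of $8$ belonging to $\delta\in D$. Two strings $u,u'\in\{0,1\}^b$ \emph{overlap} if the last $b-1$ bits of one of them are the first $b-1$ bits of the other. The items are the $2q$ \emph{units} $e_\delta$ and the at most $4q$ \emph{links} $e_{(0,u)}+e_{(1,u')}$ for overlapping $u,u'$.

Write positions as $(u,y)$ with $u\in\{0,1\}^b$ and $y\in\{0,1\}^{h-b}$. Let $\rot$ be the cyclic left shift on $\{0,1\}^b$. For $0\leq s\leq 2h$, put $\rho_s=\min\{s,2h-s\}$ and
\[\delta_s(u)=\bigl(s\bmod2,\ \rot^{\rho_s}(u)\bigr)\in D.\]
Note that $\delta_{2h}=\delta_0$. We claim that
\begin{equation}\label{eq:link}
\pi_s(u,y)=(u',y')\quad\text{implies that}\quad e_{\delta_{s-1}(u)}+e_{\delta_s(u')}\text{ is a link.}
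\end{equation}
Let $d=d_s$, so that $\{\rho_{s-1},\rho_s\}=\{d-1,d\}$. The last $b-1$ bits of $\rot^{d-1}(u)$ form the same string as the first $b-1$ bits of $\rot^d(u)$. If $d\leq b$, this string does not involve the bit $u_d$, and if $d>b$, then $u=u'$. In both cases $u$ and $u'$ yield the same string, which proves \eqref{eq:link}.

\emph{Constraints.} There is an unknown $x_{s,y}$ for each $s$ modulo $2h$ and each $y\in\{0,1\}^{h-b}$. We impose the following constraints.
\begin{itemize}
\item The domain constraint of $x_{s,y}$ uses the units $e_{(s\bmod 2,\,u)}$ for all $u$. Together, these constraints say that $x_{s,y}=\sum_u\xi_s(u,y)\,e_{\delta_s(u)}$ for some maps $\xi_s$ with values in $\{0,1\}$.
\item Let $s\in[2h]$ and let $y,y'$ be such that $\pi_s(u,y)=(u',y')$ for at least one pair $(u,u')$. We add a constraint on $x_{s-1,y}$ and $x_{s,y'}$ with target $\sum_{\delta\in D}e_\delta$. Its items are the links \eqref{eq:link} of all such pairs and the units of all digits not covered by these links. As $\pi_s$ is a permutation, these items partition $D$. The two unknowns occupy disjoint sets of digits. Hence a witness exists if and only if the two digits of each of these links agree in $x_{s-1,y}+x_{s,y'}$. Together, these constraints express \eqref{eq:transfer}.
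\item For each $y\in\{0,1\}^{h-b-2}$, we add a constraint on $x_{0,y01}$, $x_{0,y10}$ and $x_{0,y11}$ with the units $e_{(0,u)}$ as items and target $2\sum_ue_{(0,u)}$. No carries occur, so it says that in each digit the three truth values sum to $1$ or $2$. Together, these constraints say that no triple is constant.
\end{itemize}
An unknown occurs in one constraint of the first kind, at most four of the second and at most one of the third. Finally, $p=2h\cdot2^h/q$, and all numbers have $\cO(q)$ bits.
\end{proof}

\subparagraph{Intuition.}
We represent an unknown by the frequency of a single line. Since a line has the same frequency on all of its edges, it carries this value to all constraints in which the unknown occurs. Each constraint is an edge with prescribed frequency. An item is represented by two lines whose frequencies differ by $v_i$, and the witness decides which of them uses this edge. One such pair can serve about $n$ constraints. We therefore need about $m/n$ pairs per item, so a network with $m$ edges has room for up to $n$ items.

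\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Consider a formula with at most $m\beta/\log^2n$ clauses. Apply Lemma~\ref{lem:css} with $2\beta/\log n\leq q<4\beta/\log n$. Then $\kappa=\cO(\beta/\log n)=\cO(n)$ and $p=\cO(m)$. Put $\nu=\max\{\kappa,\lceil\sqrt p\,\rceil\}=\cO(n)$ and $r=\lceil p/\nu\rceil\leq\nu$.

\emph{Roles.} The intended solution has $k=p+2\kappa r+1$ lines. Note that $k\leq3p+2\nu+1\leq9\nu^2$. Define
\[\lambda=\lceil\dfix/\cfix\rceil,\qquad Q=kp^3+1,\qquad Z=2kU+3\lambda k+1.\]
Each line has one of the following $k$ \emph{roles}, and its frequency is $Z\cdot\text{tag}+\text{payload}$.
\begin{center}
\begin{tabular}{lll}
\toprule
role & tag & allowed payloads\\
\midrule
unknown $j\in[p]$ & $\theta_j=1+jQ+j^2Q^2+j^3Q^3$ & $0,\dots,U$\\
$(i,\sigma,\varepsilon)\in[\kappa]\times[r]\times\{0,1\}$ & $Q^{3+i}$ & $\varepsilon v_i$\\
filler & $Q^{4+\kappa}$ & $0,\dots,pU$\\
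\bottomrule
\end{tabular}
\end{center}
Let $T$ be $Z$ times the sum of all $k$ tags, plus $r\sum_iv_i+pU$.

\emph{The network.} Every constraint shares an unknown with at most $15$ others. Color the constraints with $16$ colors such that those of the same color share no unknown. A color class has at most $p\leq\nu r$ members. We can thus give the constraints distinct addresses $(\gamma,\iota,\sigma)\in[16]\times[\nu]\times[r]$, where $\gamma$ is the color. The graph has three parts.
\begin{itemize}
\item There are two sets $A,B$ of $3\nu$ vertices and, for each role, one \emph{private edge} between $A$ and $B$. Its bounds are the smallest and the largest frequency allowed for the role. A vertex $o$ is adjacent to all of $A$.
\item The \emph{spine} is a path on $32\nu$ vertices whose first vertex is adjacent to all of $B$. It contains pairwise disjoint edges $a_{\gamma,\iota}b_{\gamma,\iota}$ for $(\gamma,\iota)\in[16]\times[\nu]$. We attach a leaf to $o$ and a leaf to the last vertex of the spine. These two \emph{terminal edges} have $\fmin=\fmax=T$.
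\item There are vertices $y_{\gamma,s}$ for $\gamma\in[16]$ and $s\in[2\nu]$. The constraint $(J,I,t)$ with address $(\gamma,\iota,\sigma)$ gets the \emph{detour} $(a_{\gamma,\iota},\,y_{\gamma,\iota+\sigma},\,b_{\gamma,\iota})$. The first edge of this detour has
\begin{equation}\label{eq:row}
\fmin=\fmax=Z\Bigl(\sum_{j\in J}\theta_j+\sum_{i\in I}Q^{3+i}\Bigr)+t.
\end{equation}
\end{itemize}
Different detours share no edge. All remaining edges have the bounds $0$ and $T$. The graph has $\cO(\nu)=\cO(n)$ vertices and $\cO(\nu+p)=\cO(m)$ edges, and the bit length is $\cO(\log Z+\kappa\log Q)=\cO(\beta)$. We ask for a feasible line concept of cost at most $\dfix k+\cfix T$.

\emph{From a solution to a line concept.} Let $x$ solve the \CSS{} instance, and fix a witness for every constraint. Give unknown $j$ the payload $x_j$ and the filler the payload $pU-\sum_jx_j$, so that the frequencies sum to $T$. Each line runs from one terminal edge to the other, through its private edge and along the spine, with the following detours.
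\begin{itemize}
\item Line $j$ takes the detours of the constraints containing $j$. These have different colors, so the line is a simple path.
\item Line $(i,\sigma,1)$ takes the detour of each constraint with last address entry $\sigma$ and $i\in I^*$. Line $(i,\sigma,0)$ does the same for $i\in I\setminus I^*$. For fixed $\sigma$, different constraints have different pairs $(\gamma,\iota)$ and hence different vertices $y_{\gamma,\iota+\sigma}$. So these lines are simple as well.
\end{itemize}
This concept satisfies \eqref{eq:row} and all other bounds, and it meets the budget.

\emph{From a line concept to a solution.} Let $(\cL,f)$ be feasible and within the budget. A terminal edge gives $f(\cL)\geq T$, so $|\cL|\leq k$ and $f(\cL)\leq T+\lambda k$. The lines missing a given terminal edge therefore have total frequency at most $\lambda k$. Call a line \emph{long} if it contains both terminal edges. The long lines have total frequency at least $T-\lambda k$, and the other lines have total frequency at most $2\lambda k$.

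Every long line contains a private edge, and the upper bounds of the private edges sum to $T+pU$. Hence the long lines with two or more private edges have total frequency at most $pU+\lambda k$. Altogether, the lines with two or more private edges have total frequency at most $pU+3\lambda k<Z$. Each private edge has $\fmin\geq Z$, so it lies on a line with no other private edge. These are $k$ different lines, which must be all of $\cL$. Thus every role is taken by exactly one line, with a frequency allowed for that role. Let $x_j$ be the payload of the line of unknown $j$.

Consider the lines through an edge \eqref{eq:row}. Their payloads sum to at most $2kU<Z$, and $t<Z$. So the payloads sum to $t$, and the tags sum to the expression in parentheses. No carries occur when tags are added in base $Q$. Therefore the filler is absent, there is exactly one line with tag $Q^{3+i}$ for each $i\in I$, and there is none for $i\notin I$. Moreover, the set $J'$ of unknowns on this edge satisfies $\sum_{j\in J'}j^s=\sum_{j\in J}j^s$ for $s=0,1,2,3$. Since $|J|\leq3$, Newton's identities give $J'=J$. The payloads now show that $x$ satisfies the constraint.
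\end{proof}

\section{Hardness for prescribed frequencies}\label{sec:fixed}
The previous proof uses frequency intervals to hold the unknowns, and it uses $\cfix>0$ to control the shape of the lines. If the bit length is unrestricted, neither is needed.

\begin{theorem}\label{thm:fixed}
Fix $\dfix>0$, $\cfix\geq0$ and $c\equiv0$. Assuming ETH, \LPAL{} with $\fmin=\fmax$ and bit length $n^{\cO(1)}$ cannot be solved
\begin{enumerate}
\item in time $2^{o(mn/\log n)}$ on graphs with $\cO(n)$ vertices and $\cO(m)$ edges, for any moderate function $m$ with $n\leq m\leq n^2$,
\item in time $2^{o(n^2/\log n)}$ on cacti with $\cO(n)$ vertices and maximum degree four.
\end{enumerate}
\end{theorem}

\subparagraph{Intuition.}
We now use about $n$ unknowns with about $m$ digits each. Every item and every unknown gets its own order of magnitude, so that counting lines tells us their frequencies approximately. The difficulty is that the line of an unknown might absorb the tags of some items. We prevent this by testing each unknown against two disjoint copies of its items.

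\begin{proof}
For the second statement put $m=n$. Consider a formula with at most $mn/\log n$ clauses and apply Lemma~\ref{lem:css} with $m\leq q<2m$. We make two changes that preserve solvability. The limit of six occurrences plays no role in this proof.

First, every unknown gets a partner with the same domain constraint and no other constraint. The partner may take the complementary subset sum. Hence, if there is a solution, then there is one with $\sum_jx_j=X$, where $X$ is the sum of the domain targets of the original unknowns. Second, we duplicate all items and give every unknown a second domain constraint, which uses the duplicates of the items of the first.

From now on, $\kappa=\cO(m)$, $p=\cO(n)$ and $U$ refer to the modified instance, which has $\cO(p)$ constraints. Define
\[k=2\kappa+p,\quad Q=10kU,\quad\tau_g=Q^{2g},\quad T_0=\sum_{i=1}^\kappa(2\tau_i+v_i),\quad T=T_0+\sum_{j=1}^p\tau_{\kappa+j}+X.\]
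The intended solution has an \emph{item line} $(i,\varepsilon)$ of frequency $\tau_i+\varepsilon v_i$ for each $i\in[\kappa]$ and $\varepsilon\in\{0,1\}$, and a line of frequency $\tau_{\kappa+j}+x_j$ for each $j\in[p]$. For a constraint $C=(J,I,t)$ put
\[R_C=\sum_{j\in J}\tau_{\kappa+j}+\sum_{i\in I}\tau_i+t.\]
Note that $0<R_C<T$.

\emph{The network.} The graph consists of a head and a tail, which meet in a vertex $w$. The \emph{tail} starts at $w$ with an edge of frequency $T_0$, followed by an edge of frequency $T$. It continues with a chain of triangles, one for each constraint $C$, in which consecutive triangles share a vertex. The triangle of $C$ can be passed on a single edge of frequency $R_C$ or on two edges of frequency $T-R_C$.

The \emph{head} is the union of fixed routes that lead the item lines to $w$. The frequency of a head edge is the sum of the intended frequencies routed over it.
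\begin{itemize}
\item For the first statement, identify the items with distinct pairs $(a,b)\in[\lceil\sqrt\kappa\,\rceil]^2$. The route of $(i,\varepsilon)$ with $i=(a,b)$ is $(l_{b,\varepsilon},z_a,r_{b,\varepsilon},w)$. The whole graph has $\cO(\sqrt\kappa+p)=\cO(n)$ vertices and $\cO(m)$ edges.
\item For the second statement, take a path $(w_1,\dots,w_\kappa)$ with $w_\kappa=w$. The route of $(i,0)$ is $(l_{i,0},z_i,w_i,\dots,w_\kappa)$, and that of $(i,1)$ is $(l_{i,1},z_i,r_i,w_i,\dots,w_\kappa)$. The whole graph is a cactus with maximum degree four and $\cO(\kappa+p)=\cO(n)$ vertices.
\end{itemize}
In both cases, item $i$ has four edges at a common vertex, with frequencies $\tau_i$, $\tau_i$, $\tau_i+v_i$ and $\tau_i+v_i$. We again ask for cost at most $\dfix k+\cfix T$.

\emph{From a solution to a line concept.} Take a solution with $\sum_jx_j=X$. The item lines follow their routes into the tail, and the lines of the unknowns start with the edge of frequency $T$. All lines continue to the end of the tail. In the triangle of $(J,I,t)$, the single edge is used by the lines of the unknowns in $J$, the lines $(i,1)$ with $i\in I^*$, and the lines $(i,0)$ with $i\in I\setminus I^*$. All other lines use the other two edges. This concept is feasible and meets the budget.

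\emph{From a line concept to a solution.} Let $(\cL,f)$ be feasible and within the budget. As $f(\cL)\geq T$, we have $|\cL|\leq k$. Say that a line has \emph{level} $g\in[\kappa+p]$ if its frequency lies in $(\tau_g/Q,\,2\tau_g]$. These intervals are disjoint. We proceed in four steps.

(a) \emph{There are two lines of each level $g\leq\kappa$, one line of each level $g>\kappa$, and no others.} The frequencies of the four edges of item $i$ sum to at least $4\tau_i$. A line uses at most two of these edges, and if it uses one, its frequency is at most $\tau_i+U$. So a single line contributes at most $3\tau_i$ to the sum. All lines of frequency at most $\tau_i/Q$ together contribute at most $2k\tau_i/Q<\tau_i$. Hence at least two lines have level $i$. For $g=\kappa+j$, a domain constraint $C$ of $j$ has $\tau_g\leq R_C\leq2\tau_g$. Some line on its edge has frequency at least $\tau_g/k$ and thus level $g$. This accounts for all $k$ lines.

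We record a consequence of (a):
\begin{equation}\label{eq:levels}
f(\{\text{lines of level}<g\})\leq2k\tau_{g-1},\qquad f_\ell>10k\tau_{g-1}\text{ for every line $\ell$ of level $g$}.
\end{equation}
In particular, an edge with frequency in $[\tau_g,2\tau_g]$ carries a line of level $g$ and no line of higher level.

(b) \emph{The lines of level $i\leq\kappa$ have frequencies $\tau_i$ and $\tau_i+v_i$.} Each of the four edges of item $i$ carries one of these two lines, so each of the lines uses two of the edges. Hence one line has frequency at most $\tau_i$, and the other has frequency at most $\tau_i+v_i$. By \eqref{eq:levels}, the edge of frequency $T_0\leq2k\tau_\kappa$ carries only lines of level at most $\kappa$. Our upper bounds for these lines sum to $T_0$, so all of them are attained.

(c) \emph{The line $\ell_j$ of level $\kappa+j$ has frequency $\tau_{\kappa+j}+x_j$ for some $x_j\in\{0,\dots,U\}$.} Let $(\{j\},I,t)$ and $(\{j\},I',t)$ be the two domain constraints of $j$, where $I\cap I'=\emptyset$. Their edges carry $\ell_j$ together with sets $S$ and $S'$ of lines of lower level. Subtracting the two edge frequencies gives
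\begin{equation}\label{eq:difference}
f(S)-f(S')=\sum_{i\in I}\tau_i-\sum_{i\in I'}\tau_i.
\end{equation}
The right-hand side has absolute value at most $k\tau_\kappa$. Suppose that $S$ and $S'$ differ in a line of level greater than $\kappa$. Applying \eqref{eq:levels} to the highest such level yields $|f(S)-f(S')|>8k\tau_\kappa$, a contradiction.

By (b), the left-hand side of \eqref{eq:difference} therefore equals $\sum_{i\leq\kappa}a_i\tau_i+a_0$, where $|a_0|\leq U$ and $a_i\in\{-2,\dots,2\}$ is the number of lines of level $i$ in $S$ minus the number in $S'$. Comparing both sides modulo $Q^2,Q^4,\dots$ gives $a_0=0$ and $a_i=1$ for all $i\in I$. So we can choose in $S$ one line of each level $i\in I$. Let $S_j$ be the rest of $S$. Then
\[f_{\ell_j}=\tau_{\kappa+j}+x_j-f(S_j),\]
where $x_j$ is $t$ minus a subset sum of $(v_i)_{i\in I}$, so that $0\leq x_j\leq U$. From $f(\cL)\geq T$ and (b) we obtain $\sum_jf(S_j)\leq\sum_jx_j-X\leq pU<Q$. Every line has frequency greater than $\tau_1/Q=Q$, so all sets $S_j$ are empty.

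(d) \emph{The numbers $x_j$ satisfy every constraint $C=(J,I,t)$.} By (b) and (c), a line of level $g$ has frequency $\tau_g$ plus a nonnegative remainder, and all remainders together are smaller than $Q$. Reading $R_C$ in base $Q^2$, we see that its edge carries exactly one line of each level $i\in I$, the lines $\ell_j$ with $j\in J$, and no others. Their remainders sum to $t$, as required.
\end{proof}

\section{Hardness without frequency-independent costs}\label{sec:nodfix}
For $\dfix=0$, a frequency can be spread over different routes at no charge, so it can no longer transport an unknown. We use the simplicity of the lines instead.

\begin{theorem}\label{thm:nodfix}
Fix $\dfix=0$, $\cfix>0$ and $c\equiv0$. Let $m$ be a moderate function with $n\leq m\leq n^2$. Assuming ETH, \LPAL{} with $\cO(n)$ vertices, $\cO(m)$ edges, bit length $\cO(\log n)$ and $\fmax\equiv\infty$ cannot be solved in time $2^{o(m/\log^2n)}$.
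\end{theorem}
\begin{proof}
We translate a formula with $M$ clauses into an instance with $\cO(\sqrt M\log M)$ vertices, $\cO(M\log M)$ edges and lower bounds of size $\cO(M)$. For $M\leq m/\log^2n$ this proves the theorem. The idea is that each line selects one true literal and looks up its clauses bit by bit in dense bipartite graphs.

\emph{A table.} After a linear increase in size, we may assume that every clause has at most three literals and every variable occurs in at most three clauses \cite{Tov84}. Let $T$ be the number of variables. Color the clauses with seven colors such that clauses sharing a variable get different colors. Form a table with one row per literal and eight columns. The row of a literal lists its variable and then, for each color, the clause of this color containing the literal, or a blank if there is none. The formula is satisfiable if and only if at most $T$ rows together contain every variable and every clause.

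Choose $\nu=2^b=\Theta(\sqrt M)$ such that the rows, and the symbols of each column including the blank, can be encoded by distinct pairs in $\{0,\dots,\nu-1\}^2$. We use \emph{registers} $P_0,P_0',\dots,P_8,P_8'$ with values in $\{0,\dots,\nu-1\}$. For each of the $16$ registers $P$ other than $P_0,P_0'$ and each $s\in[b]$, there is a further register $B_{P,s}$ with values in $\{0,1\}$. We define $\cO(b)$ \emph{tests}, each of which is a relation between a left and a right side.
\begin{itemize}
\item Left side $P$, right side $B_{P,s}$: bit $s$ of $P$ equals $B_{P,s}$.
\item Left side $(P_0,B_{P,s})$, right side $P_0'$: the pair $(P_0,P_0')$ encodes a row, and $B_{P,s}$ is the corresponding bit of this row. Here $P=P_i$ and $P=P_i'$ refer to the two halves of the code in column $i$.
\item Left side $P_i$, right side $P_i'$, for $i\in[8]$: all pairs are allowed. We call this the test of column $i$.
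\end{itemize}
A valuation of the registers passes all tests if and only if $(P_0,P_0')$ encodes a row, the pairs $(P_i,P_i')$ encode its entries, and the registers $B_{P,s}$ hold their bits.

\emph{A digraph.} Each side of each test becomes a \emph{layer}, with one vertex for each of its at most $2\nu$ values. The relation gives the arcs from the left to the right layer. Order the tests arbitrarily. Add all arcs from each right layer to the next left layer, and from the last layer to a sink.

To make the layers consistent, we add the textbook reduction from satisfiability to Hamiltonian paths \cite{Sip13}. Take a Boolean variable $[P=a]$ for every register $P$ and value $a$. For every register, add a \emph{clause vertex} for $\bigvee_a[P=a]$. Every layer vertex also serves as a clause vertex, namely for the disjunction of $\neg[P=a]$ over its one or two register values.

A Boolean variable with $r$ occurrences gets a path $(h_0,g_1,g_1',h_1,\dots,g_r,g_r',h_r)$, extended by one more vertex at each end, with arcs in both directions. If its $i$-th occurrence is in the clause $C$, add the detour $g_i\to C\to g_i'$ for a positive occurrence and $g_i'\to C\to g_i$ for a negative one. Arrange these paths in a sequence. A junction vertex before each path has arcs to both of its ends, and both ends have arcs to the next junction. The first junction is the source, and the last one has arcs to all vertices of the first layer. The digraph has $\cO(\nu b)$ vertices and $\cO(\nu^2b)$ arcs.

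Consider a Hamiltonian path from the source to the sink. Each $h_i$ has only two neighbors and lies between them. So if $g_i$ and $g_i'$ are consecutive, no arc of their detour is used, and otherwise both arcs are used. Hence the path of each Boolean variable is traversed from one end to the other. Reading the forward direction as true, we get an assignment that satisfies every clause visited by a detour.

Any other layer vertex is entered from the previous layer, or from the last junction, and its predecessor is not on a detour either. Tracing these vertices back to the last junction shows that they form a single \emph{passage}, with one vertex per layer. For each register choose a value $a$ for which $[P=a]$ is true. In each layer, the vertex matching these values has a false clause, so it lies on the passage. Thus the passage follows a valuation that passes all tests. Conversely, given such a valuation, make exactly its variables $[P=a]$ true. Then every clause vertex off the passage can be visited by a detour. So every Hamiltonian path represents a row, and every row is represented.

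\emph{The network.} As in \cite{GHS17,HSS22}, replace each vertex $v$ by an edge $v_{\text{in}}v_{\text{out}}$ and each arc $(u,v)$ by an edge $u_{\text{out}}v_{\text{in}}$. Put $\fmin=T$ on the edges $v_{\text{in}}v_{\text{out}}$. In the test of each column, put $\fmin=1$ on the edges encoding a non-blank symbol of that column. All other edges have $\fmin=0$.

In a feasible concept of cost at most $\cfix T$, there are at most $T$ lines, and each of them contains every edge $v_{\text{in}}v_{\text{out}}$. These edges form a perfect matching, and the one of the source ends in a leaf. Hence the lines correspond to directed Hamiltonian paths, and the rows they represent contain every variable and every clause. Conversely, $T$ such rows give a feasible concept with $T$ lines of frequency one.
\end{proof}

\section{Optimal line planning for general graphs}\label{sec:algorithms}
We now match the lower bounds up to polylogarithmic factors in the exponent. Let $N$ be the number of lines in $G$. Then $m\leq N\leq2^m$ and $\log N=\cO(n\log n)$.

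\begin{theorem}\label{thm:upper}
The problem \LPAL{} can be solved
\begin{enumerate}
\item in time $2^{\cO(m\log n)}$ if $\dfix=0$,
\item in time $2^{\cO(m(\beta+\log n))}$,
\item in time $N^{\cO(m\log n)}$, and in time $N^{\cO(m)}$ if $\cfix=0$.
\end{enumerate}
The third bound is $2^{\cO(mn\log^2n)}$ in general. On planar graphs it is $2^{\cO(n^2\log n)}$, and $2^{\cO(n^2)}$ if $\cfix=0$.
\end{theorem}

We need to know how large a pool has to be. The following bound uses the exchange argument of Eisenbrand and Shmonin \cite{ES06}.

\begin{lemma}\label{lem:support}
Every instance has an optimal line concept with $f(\cL)\leq\sum_e\fmin_e$ and $|\cL|=\cO(m\log m)$. If $\cfix=0$, it also has an optimal line concept with at most $m$ lines.
\end{lemma}
\begin{proof}
Among the optimal concepts, choose one that minimizes first $f(\cL)$ and then $k=|\cL|$. Every line contains an edge with $F_e=\fmin_e$, since otherwise we could decrease its frequency. This gives the bound on $f(\cL)$.

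Suppose that $2^k>(k+1)^{m+1}$. Then two different subsets of $\cL$ have the same size and the same number of lines through each edge. After removing their common lines, they are disjoint and nonempty. Let $a$ be the smallest frequency in the first subset. Subtract $a$ from all frequencies in the first subset and add $a$ to all frequencies in the second. This preserves $f(\cL)$ and all $F_e$, and a line disappears. By \eqref{eq:cost}, this contradicts our choice. Hence $2^k\leq(k+1)^{m+1}$, so $k=\cO(m\log m)$.

If $\cfix=0$, a concept with more than $m$ lines can be replaced by one-edge lines with frequencies $F_e$ without increasing the cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Jansen and Rohwedder \cite{JR19} optimize a linear function over $\{x\in\mathbb Z_{\geq0}^s\colon Ax=b\}$ with $\cO(\sqrt r\Delta)^{2r}\log(2+\|b\|_\infty)+\cO(rs)$ arithmetic operations, where $A$ has $r$ rows and integer entries of absolute value at most $\Delta$. With slack variables, minimizing the last two terms of \eqref{eq:cost} over a given pool is such a program with $r\leq2m$, $\Delta=1$ and $s\leq2^m+2m$. It is therefore solved in time $m^{\cO(m)}$. Taking the pool of all lines proves the first statement.

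For the third statement, solve this program for every pool whose size is within the bound of Lemma~\ref{lem:support}, and return the cheapest concept found. One of these pools consists exactly of the lines of an optimal concept, and for it the program yields an optimal concept. As $m\leq N$, the running times follow.

For the second statement, Lemma~\ref{lem:support} lets us assume $F_e\leq m2^\beta$ for all $e$. Consider the digraph on $\{0,\dots,m2^\beta\}^E$ in which an arc adds a positive integer $a$ to all edges of one line $\ell$ and has length $\dfix+a(\cfix+\sum_{e\in E(\ell)}c_e)$. A shortest path from the zero vector to a vector within the frequency bounds describes an optimal line concept. The digraph has size $2^{\cO(m(\beta+\log n))}$.
\end{proof}

The proof also shows that selecting from a small pool is much faster than our lower bound for $\dfix>0$. The difficulty must therefore lie in generating the pool.

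\begin{corollary}
Fix $\dfix>0$, $\cfix=0$ and $c\equiv0$, and assume ETH. No algorithm computes for every instance, in time $2^{o(n^3/\log n)}$, a pool of $2^{o(n/\log n)}$ lines that contains all lines of some optimal line concept.
\end{corollary}
\begin{proof}
For these costs, every optimal concept has at most $m\leq n^2$ lines, since otherwise one-edge lines would be cheaper. Testing all subsets of the pool of at most this size takes time $2^{o(n^3/\log n)}\cdot m^{\cO(m)}=2^{o(n^3/\log n)}$. This contradicts Theorem~\ref{thm:fixed}.
\end{proof}

\begin{corollary}
A binary-encoded integer source--sink flow in a simple acyclic digraph with $n$ vertices can be decomposed into a minimum number of source--sink paths with positive integer weights in time $2^{\cO(n^3)}$. Assuming ETH, time $2^{o(n^3/\log n)}$ does not suffice.
\end{corollary}
\begin{proof}
There are at most $2^n$ paths, and a minimum decomposition uses at most $m$ of them. Each candidate set can be tested in time $m^{\cO(m)}$ as above.

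For the lower bound, orient the network of Theorem~\ref{thm:fixed} along the routes and the tail. Add a source with arcs to the vertices where intended lines start. The total frequency starting at each of these vertices does not depend on the solution, so we obtain a flow in an acyclic digraph. A solution of the \CSS{} instance gives a decomposition into at most $k$ paths. Conversely, deleting the source from such a decomposition leaves a feasible line concept with at most $k$ lines, which yields a solution by steps (a)--(d).
\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}
Under ETH and for $\cfix>0$, we determined the exponential complexity of \LPAL{} up to polylogarithmic factors in the exponent. Without frequency-independent costs, the size of the frequencies does not affect the exponent. With them, the exponent grows with the bit length until it reaches that of enumerating all small pools. The nearly cubic lower bound thus needs frequencies with about $n$ bits. For polynomially bounded frequencies, the exponent is about $m$ for both cost structures.

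Several questions remain:
\begin{itemize}
\item Can the logarithmic gaps in Table~\ref{tab:overview} be closed? In particular, does time $2^{\cO(n^3)}$ suffice for \LPAL{}?
\item Does Theorem~\ref{thm:tradeoff} also hold for $\cfix=0$, where only the number of lines counts?
\item What is the optimal exponent on planar graphs for $\dfix=0$?
\item For $\dfix>0$ and unrestricted frequencies, can a constant-factor approximation be computed in time $2^{m\cdot\mathrm{polylog}(n)}$?
\end{itemize}

\end{document}
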